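\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\fs}{f^*_{\mathrm{av}}}
\newcommand{\DRAM}{\ensuremath{\mathtt{DRAM}}}
\newcommand{\LRAM}{\ensuremath{\mathtt{LRAM}}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Performance Theorem for Dual Learning in Matching with Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Huang's \emph{The Value-of-Information in Matching with Queues} bounds the utility loss, backlog and dropping rate of the learning-aided algorithm \DRAM. It concerns finite i.i.d.\ systems whose dual function has a sharp minimum, uniformly over nearby statistics, and whose learning errors lie below fixed thresholds. We give a self-contained proof from two short lemmas. First, an error in the state distribution does not move the learned multiplier at all. Second, the hyperbolic cosine of the distance to this multiplier satisfies a linear drift inequality. No slack condition or augmented drift is needed, and all constants are explicit. The proof also shows that $O(\log V)$ mean backlog suffices for a utility loss of $O(1/V+\delta_r)$, where $V$ is the control parameter and $\delta_r$ the reward error. Four details of the printed theorem are adjusted: the benchmark, the accounting in dropping slots, a factor of two in the reward threshold, and a constant in the dropping exponent. In each case an example shows that the literal reading is false.
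\end{abstract}

\section{Introduction}
Many service platforms hold both tasks and resources in queues and must decide, slot by slot, which of them to match. Control is hard because only what is in stock can be used, and because the rewards and the arrival statistics must be learned.

Huang \cite{huang} proposed the algorithm \DRAM{} for this problem. It estimates the rewards to within $\delta_r$ and the state distribution to within $\delta_z$, computes a Lagrange multiplier from the estimates, and lets the queues correct that multiplier around a safety stock $\zeta$. The main result, Theorem~2 of \cite{huang}, assumes a uniformly polyhedral dual function. It gives a utility loss of $O(1/V+\delta_r)$, queues of size $O(\zeta)$ with exponential tails, and rare dropping.

The proof in \cite{huang}, the only one we know, has several layers. A slack assumption and a bound from \cite{olac} yield a sensitivity estimate for the multiplier. An attraction theorem, whose proof is omitted by reference to \cite{hn}, locates the queues. A quadratic drift bound is then augmented by an extra term, which another lemma from \cite{olac} controls. Later work on dual learning keeps a safety stock proportional to $V$ times the estimation error \cite{plc}.

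Our contributions are the following.
\begin{enumerate}
\item We observe that, under the polyhedral assumption of \cite{huang}, there is no sensitivity to estimate. The learned multiplier is \emph{exactly} optimal for the learned rewards under the true state distribution, even after these rewards are shifted by small constants (Lemma~\ref{lem:exact}). The shift accounts for the fact that decisions use estimated rewards while the queues see real ones.

\item One inequality, valid on the whole state space (Lemma~\ref{lem:cosh}), then gives the queue and dropping bounds. The utility bound follows by averaging the definition of the dual function, with no second Lyapunov function. This proves the main theorem (Theorem~\ref{thm:main}), with the four necessary adjustments listed in Section~\ref{sec:perf}. No result is imported.

\item Under the same assumptions the proof covers every $\zeta$ above a constant, so the term $\delta_zV$ can be removed from the backlog and the convergence time.
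\end{enumerate}

The ingredients have precedents. That sharp minimizers survive small perturbations is classical \cite{polyak}, and Shapiro and Homem-de-Mello \cite{shapiro} used it to show that sample average approximations can be exact. The general position condition in dynamic matching plays a similar role \cite{wxy}. Attraction of the backlog to the multiplier, and the idea of subtracting the multiplier, are due to Huang and Neely \cite{hn}. Exponential drift bounds go back to Hajek \cite{hajek}; see \cite{lwy} for stochastic approximation with sharp objectives. We borrow the hyperbolic cosine of a norm from Pinelis \cite{pinelis}. The use of auxiliary variables and weak duality is standard \cite{neely}, and logarithmic delay was obtained for flow control in \cite{superfast}. What we add is the reduction of the \DRAM{} theorem to the two lemmas.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:analysis} states the results and Section~\ref{sec:end} concludes. The main theorem is proved in Appendices A--C. Appendices D and E treat two companion results.

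\section{System Model}\label{sec:model}
\subsection{Tasks, Resources, and Rewards}
There are $N$ task queues $Q_n(t)$ and $M$ resource queues $H_m(t)$. The states $z(t)$ are i.i.d.\ with law $\pi$ on a finite set. The state determines the task arrivals $A_n\le A_{\max}$ and the resource arrivals $e_m\le h_{\max}$.

Having seen $z$, the operator admits $R_n\in[0,A_n]$ tasks and $h_m\in[0,e_m]$ resources. It also picks a nonnegative matrix $b=(b_{mn})$ from a finite set $\mathcal B_z\ni 0$, with $b_{mn}\le b_{\max}$. This uses $(b\one)_m=\sum_nb_{mn}$ units of resource $m$, serves $\mu_n(z,b)\in[0,\mu_{\max}]$ tasks of type $n$, and costs $c(z,b)\in[0,c_{\max}]$. Here $\mu(z,0)=0$ and $c(z,0)\le c(z,b)$. The \emph{no-underflow} constraints are
\begin{equation}\label{eq:under}
b(t)\one\preceq H(t),\qquad \mu(z(t),b(t))\preceq Q(t).
\end{equation}
When they hold, type $n$ earns a reward $\kappa_n(t)\in[0,r_{\max}]$ whose mean, given the past, the state and the action, is $r_n(z,b)$. The law $\pi$ and the table $r$ are unknown.

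\subsection{Utility Optimization}
A bar denotes the long-run time average of an expectation. As in \cite{huang}, these limits are assumed to exist. The objective is
\[
f_{\mathrm{av}}=\sum_nU_n(\overline{\kappa}_n)-\overline{c},
\]
where each $U_n$ is concave, increasing and $\beta$-Lipschitz on $[0,\infty)$, with $U_n(0)=0$. Let $\fs$ be its supremum over policies that obey \eqref{eq:under} and are stable, i.e., have finite average backlog.

We write $\|\cdot\|$ for the Euclidean norm and put
\begin{gather*}
J=2N+M,\qquad F=N\beta r_{\max}+c_{\max},\\
B=\sqrt J\max(r_{\max},A_{\max},\mu_{\max},h_{\max},Nb_{\max}).
\end{gather*}

\section{Matching with Dual Learning}\label{sec:alg}
\subsection{The Dual Function}
An \emph{action} is a tuple $a=(\gamma,R,h,b)$, where $\gamma\in[0,r_{\max}]^N$ is an auxiliary reward target. For a real-valued reward table $s$, define the payoff and the increment of $a$ by
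\begin{align*}
f(z,a)&=\sum_nU_n(\gamma_n)-c(z,b),\\
x_s(z,a)&=\big(\gamma-s(z,b),\;R-\mu(z,b),\;h-b\one\big).
\end{align*}
Fix $V\ge1$. For a distribution $\sigma$ and $\alpha=(\alpha^d,\alpha^q,\alpha^h)\in\R^J$, the dual function is\footnote{The signs of the $\alpha^d$ and $\alpha^h$ terms follow the algorithm in \cite{huang}. They are reversed in the dual function displayed there.}
\begin{equation}\label{eq:dual}
g_{\sigma,s}(\alpha)=\sum_z\sigma_z\max_a\{Vf(z,a)-\alpha\cdot x_s(z,a)\}.
\end{equation}

\subsection{The Algorithm}
Two learning modules stop after an almost surely finite time and return a distribution $\hat\pi$ and a table $\hat r$. They guarantee
\begin{equation}\label{eq:learn}
\|\hat\pi-\pi\|_\infty\le\delta_z,\qquad \|\hat r-r\|_\infty\le\delta_r
\end{equation}
with probabilities $P_{\delta_z}$ and $P_{\delta_r}$. Both bounds hold with probability at least $P_{\delta_z}P_{\delta_r}$ if the modules are independent, and at least $P_{\delta_z}+P_{\delta_r}-1$ in any case. All results below are conditional on a learning outcome that satisfies \eqref{eq:learn}, and time is counted from the end of learning. We take $\hat r$ to have entries in $[0,r_{\max}]$, since clipping cannot increase the error. Write
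\[
g=g_{\pi,r},\qquad \tilde g=g_{\pi,\hat r},\qquad \hat g=g_{\hat\pi,\hat r}.
\]

The algorithm keeps $N$ virtual deficit queues $d(t)$. Let $y(t)=(d(t),Q(t),H(t))$ and $y(0)=0$.

\underline{\DRAM{} \cite{huang}:} Compute a minimizer $\ha$ of $\hat g$. In slot $t$:
\begin{enumerate}
\item (\textbf{Matching}) Choose $a(t)$ to maximize $Vf(z(t),a)-p(t)\cdot x_{\hat r}(z(t),a)$ at the price
\[
p(t)=\ha+y(t)-\zeta\one .
\]
\item (\textbf{Queueing}) With inflow $I(t)=(\gamma,R,h)$ and outflow $O(t)=(v,\mu,b\one)$, set
\begin{equation}\label{eq:dyn}
y(t+1)=(y(t)-O(t))^++I(t).
\end{equation}
If \eqref{eq:under} holds, then $v(t)=\kappa(t)$. Otherwise $t$ is a \emph{dropping slot}: scheduled tasks may be discarded, and $v(t)$ is the claimed reward $\hat r(z(t),b(t))$. $\Diamond$
\end{enumerate}

The offsets $\theta_1,\theta_2$ of \cite{huang} are added in dual learning and subtracted in matching, so they cancel from $p(t)$. About a dropping slot we use only that the real reward is nonnegative and the real cost is at most $c_{\max}$. The claimed reward may be replaced by any $[0,r_{\max}]^N$-valued variable with conditional mean within $\delta_r$ of it, such as the reward the match would have earned.

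\section{Performance Analysis}\label{sec:analysis}
\subsection{Preliminaries}
\begin{definition}
A function $G$ on $\R^J$ is \emph{polyhedral} (or \emph{sharp}) with parameter $\rho>0$ if it has a minimizer $\alpha_G$ such that $G(\alpha)\ge G(\alpha_G)+\rho\|\alpha-\alpha_G\|$ for all $\alpha$. $\Diamond$
\end{definition}

\begin{assumption}\label{as:poly}
There are $\rho,\epsilon_z,\epsilon_r>0$ such that $g_{\sigma,s}$ is polyhedral with parameter $\rho$ whenever $\|\sigma-\pi\|_\infty\le\epsilon_z$ and $\|s-r\|_\infty\le\epsilon_r$. $\Diamond$
\end{assumption}

This is the polyhedral hypothesis of \cite[Theorem~2]{huang} together with Assumption~2 there, stated in the norm of the learning errors. Rescaling $\alpha$ shows that it does not depend on $V$. Since $g$ is $B$-Lipschitz, $\rho\le B$. We do not use the slack assumption of \cite{huang} or its condition $\alpha^*+\theta\succ0$.

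Let $\alpha^*$ minimize $g$. We record three elementary facts:
\begin{gather}
g(\alpha)\ge V\fs\quad\text{for all }\alpha,\label{eq:weak}\\
|\tilde g(\alpha)-g(\alpha)|\le\delta_r\|\alpha^d\|_1\le\sqrt N\delta_r\|\alpha\|,\label{eq:close}\\
\|\ha\|,\ \|\alpha^*\|\le VF/\rho.\label{eq:size}
\end{gather}
For \eqref{eq:weak}, take a stable policy obeying \eqref{eq:under} and complete its actions with $\gamma=\overline\kappa$. Then $\overline{f}=f_{\mathrm{av}}$. Also $\overline{x_r}=0$, because the last two blocks of $x_r$ are increments of stable queues. Now average $\E\{Vf-\alpha\cdot x_r\}\le g(\alpha)$ over time. Inequality \eqref{eq:close} is immediate from \eqref{eq:dual}. For \eqref{eq:size}, the idle action with $\gamma=\hat r(z,0)$ has $x_{\hat r}=0$, so $\hat g\ge-Vc_{\max}$. Hence $\rho\|\ha\|\le\hat g(0)-\hat g(\ha)\le VF$, and likewise for $\alpha^*$.

The following two lemmas carry the proof.

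\begin{lemma}\label{lem:exact}
Suppose Assumption~\ref{as:poly} holds, $\delta_z\le\epsilon_z$ and $2\delta_r\le\epsilon_r$. Then for all $Z\in\R^J$ and all $\xi\in[-\delta_r,\delta_r]^N$,
\begin{equation}\label{eq:exact}
\tilde g(\ha+Z)-\tilde g(\ha)+\xi\cdot Z^d\ge\rho\|Z\|.
\end{equation}
In particular, $\ha$ minimizes $\tilde g$ and does not depend on $\hat\pi$. $\Diamond$
\end{lemma}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

From now on, $\E_t$ is the expectation given the history before slot $t$, and
\[
K=\rho/(2B^2).
\]

\begin{lemma}\label{lem:cosh}
Let $Z(t)\in\R^J$ be determined by the history before slot $t$. Suppose that $\|X(t)\|\le B$ and
\begin{align}
\|Z(t+1)\|&\le\|Z(t)+X(t)\|,\label{eq:step}\\
Z(t)\cdot\E_tX(t)&\le-\rho\|Z(t)\|.\label{eq:drift}
\end{align}
Then $W(t)=\cosh(K\|Z(t)\|)$ satisfies
\begin{equation}\label{eq:rec}
\E_tW(t+1)-2\le(1-K\rho/2)\,(W(t)-2).\quad\Diamond
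\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\emph{Remark.} Nothing changes if the dual problems and the polyhedral property are restricted to the cone $\alpha^d\succeq0$. For $\alpha_n^d\le VU_n'(r_{\max})$ (left derivative), the choice $\gamma_n=r_{\max}$ is optimal, so $\hat g$ is nonincreasing in $\alpha^d_n$ there. Uniqueness of the minimizer gives
\begin{equation}\label{eq:pos}
\ha^d_n\ge VU_n'(r_{\max})>0.
\end{equation}
Appendix A applies verbatim on the cone, and convexity extends \eqref{eq:exact} from small $Z$ to all $Z$.

\subsection{Queue and Utility Performance}\label{sec:perf}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:poly} holds, $\delta_z\le\epsilon_z$ and $2\delta_r\le\epsilon_r$. Let $\zeta\ge B$ and $q=10e^{-K\zeta}$. Given \eqref{eq:learn}, \DRAM{} has the following properties.
\begin{enumerate}
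\item[(a)] For all $t,\nu\ge0$, with $m(t)=(\sqrt J\zeta-\rho t/2)^+$,
\[
\Pr\{\|y(t)-\zeta\one\|\ge m(t)+\nu\}\le6e^{-K\nu}.
\]
Thus all queues are stable, and for $t\ge2\sqrt J\zeta/\rho$ each of them satisfies $\Pr\{y_j(t)\ge\zeta+\nu\}\le6e^{-K\nu}$.
\item[(b)] The long-run expected fraction of dropping slots is at most $q$.
\item[(c)] The utility satisfies
\[
f_{\mathrm{av}}^{\DRAM}\ge\fs-\frac{2B}{KV}-\frac{2F}{\rho}\big(\sqrt N\delta_r+Bq\big).\quad\Diamond
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

To recover \cite[Theorem~2]{huang}, take $V$ large and use the value $\zeta=2\max(\delta_zV,1)\log^2V$ chosen there. Then $q\le10V^{-2K\log V}$, so (c) is a loss of $O(1/V+\delta_r)$. Part (a) gives the steady-state tail bounds of \cite{huang}, with $\zeta$ in place of $\frac32\zeta+O(1)$.

We depart from the letter of \cite{huang} in four places. Section~\ref{sec:nec} shows that the literal statement fails in each.
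\begin{enumerate}
\item \emph{Benchmark.} The formal definition of $\fs$ in \cite{huang} imposes only the resource half of \eqref{eq:under}. The proof there, like ours, really compares with $\min g/V$, and \eqref{eq:weak} needs both halves.
\item \emph{Dropping slots.} We credit the deficit queues with the claimed reward. The analysis in \cite{huang} does so implicitly when it keeps its drift bound in these slots.
\item \emph{Dropping exponent.} The rate printed in \cite{huang} is $O(V^{-\log V})$, and the argument there derives $O(V^{-2})$. We obtain $O(V^{-2K\log V})$, and the printed rate once $\zeta\ge K^{-1}\log^2V$.
\item \emph{Reward threshold.} We ask for $\delta_r\le\epsilon_r/2$ rather than $\delta_r\le\epsilon_r$. The assumptions of \cite{huang} posit only that some $\epsilon_r>0$ exists, and they persist when it is halved, so this amounts to renaming that constant.
\end{enumerate}

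Theorem~\ref{thm:main} also allows a much smaller stock. With $\zeta=\max(B,K^{-1}\log V)$, the loss is still $O(1/V+\delta_r)$ and the mean backlog is $O(\log V)$, for every $\delta_z\le\epsilon_z$. If no lower bound on $\rho$ is known, $\zeta=\log^2V$ gives the same loss for large $V$.

\subsection{Convergence Time}
The convergence time of \cite{huang}, counted from the end of learning, is $T_D=\inf\{t:\|p(t)-\alpha^*\|\le D\}$.

\begin{theorem}\label{thm:time}
Under the hypotheses of Theorem~\ref{thm:main}, \DRAM{} satisfies $\E T_D\le4\sqrt J\zeta/\rho$ for $D=3/K+2\sqrt NFV\delta_r/\rho^2$. $\Diamond$
\end{theorem}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

Theorem~3 of \cite{huang} has $O(\delta_zV)$ in place of $O(\zeta)$. However, when $\delta_r=0$ the price starts $\sqrt J\zeta$ away from $\alpha^*=\ha$ and moves by at most $B$ per slot, so the order $\zeta$ cannot be improved. With the smaller stock above, $\E T_D=O(\log V)$.

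For comparison we include the baseline \LRAM{} of \cite{huang}, which learns only $\hat r$ and uses the price $p(t)=y(t)-(0,\theta\one,\theta\one)$. Let $P=V\beta+B$, and let $\ell$ be the least positive value of any $\mu_n$ or $b_{mn}$. We take $\theta=B+\sqrt JBP/\ell$. This is of order $V$, like the offsets in \cite{huang}, but has a different constant.

\begin{theorem}\label{thm:lram}
With this $\theta$, \LRAM{} always obeys \eqref{eq:under}, and its queues are deterministically $O(V)$. If $\|\hat r-r\|_\infty\le\delta_r$, then
\[
f_{\mathrm{av}}^{\LRAM}\ge\fs-\frac{B^2+2Nr_{\max}\delta_r}{V}-2N\beta\delta_r .
\]
If in addition Assumption~\ref{as:poly} holds, $2\delta_r\le\epsilon_r$ and $V$ is large, then $\E T_D=O(V)$ for $D$ as in Theorem~\ref{thm:time}. $\Diamond$
\end{theorem}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

\subsection{Necessity of the Adjustments}\label{sec:nec}
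The examples below are not used in any proof. They all have $N=M=1$, $\mu=b$, $c=0$, $r_{\max}=2$, $U(\gamma)=\gamma+\min(\gamma,u)$, and a deterministic reward $r(k)$ for serving $k$ tasks, with $r(0)=0$. We take $\delta_z=0$, $\zeta=2\log^2V$ and $V$ large.

To check Assumption~\ref{as:poly}, note that by \eqref{eq:dual}, $g_{\sigma,s}$ is polyhedral with minimizer $\alpha$ if the mean increments of randomized maximizing actions at $\alpha$ cover the $\rho$-ball around $0$. Write $\Delta=s(2)-s(0)$.

\textbf{Benchmark:} Let $A=1$, $e=3$, $\mathcal B=\{0,2\}$, $r(1)=r(2)=1$, $u=0$ and $\hat r=r$. At $\alpha=V(1,-\Delta/2,0)$ every $\gamma,h,b$ is maximizing. The interior choice $\gamma=1/2$, $h=1$, $\Pr\{b=2\}=1/2$ has zero mean increment, so Assumption~\ref{as:poly} holds. Outside dropping slots \DRAM{} spends two tasks per unit of reward, so it earns at most $1/2+q$. A policy allowed to offer $b=2$ to a single waiting task earns $1$.

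\textbf{Dropping slots:} Let $A=3$, $e$ uniform on $\{0,1\}$, $\mathcal B=\{0,2\}$, $r(2)=1$, $u=1/8$ and $\hat r=r$. Assumption~\ref{as:poly} holds with $\alpha=V(1,0,-\Delta/2)$, by the interior choice $\gamma=1/4$, $R=1/2$, $\Pr\{b=2\}=1/4$. The algorithm picks $b=2$ whenever $d>5\zeta$, and it picks $\gamma\ge1/8$ whenever $d<V$.

Suppose dropping slots were credited with zero. Then $\{H\le1,\ d>5\zeta\}$ would be absorbing and would yield no reward. Since $H$ is bounded, a long enough run of $e=0$ leads there from every state. The utility would be $0$, although $\fs=3/8$.

\textbf{Dropping exponent:} Keep the last system, now with the claimed reward credited. From $H\le2\zeta$, a run of $O(\zeta)$ slots with $e=0$ forces a resource shortage. Indeed, at most $\zeta$ matches can be supplied, each lowers $d$ by at most $1$, and each idle slot has $d\le5\zeta$ and raises $d$ by at least $1/8$. By Theorem~\ref{thm:main}(a), the dropping fraction is therefore at least $e^{-O(\zeta)}$. Multiplying $A,e,b,r,r_{\max},u$ by $\Lambda$ is equivalent to dividing $V$ and $\zeta$ by $\Lambda$. For a large fixed $\Lambda$, the fraction is not $O(V^{-\log V})$.

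\textbf{Reward threshold:} Let $A=e=3$, $\mathcal B=\{0,1,2\}$, $r=(0,1,1.18)$ and $u=1.05$. Every table within $\epsilon_r=0.1$ of $r$ has its largest entry in $[1.08,1.28]$. Hence Assumption~\ref{as:poly} holds with $\alpha=V(1,0,0)$ and $\rho=0.03$. The table $\hat r=(0,1.095,1.085)$ has error below $\epsilon_r$, but makes \DRAM{} pick $b=1$ forever. Since $r(1)<u$, the queue $d$ settles near $V+\zeta$, violating the tail bound.

\section{Conclusion}\label{sec:end}
Under a uniformly polyhedral dual and learning errors below fixed thresholds, the analysis of \DRAM{} needs only the exactness of the learned multiplier and one drift inequality. The proof also clarifies the value of information in this regime. The reward error enters the utility bound linearly, whereas reducing the distribution error below $\epsilon_z$ leaves the multiplier unchanged.

\section*{Appendix A -- Proof of Lemma~\ref{lem:exact}}
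\begin{IEEEproof}
Let $G_0=\hat g$, $G_1(\alpha)=\tilde g(\alpha)+\xi\cdot\alpha^d$, and $G_\lambda=(1-\lambda)G_0+\lambda G_1$ for $\lambda\in[0,1]$. By \eqref{eq:dual}, $G_\lambda$ is the dual function of the distribution $(1-\lambda)\hat\pi+\lambda\pi$ and the table $\hat r+\lambda\xi$. These lie within $\delta_z$ of $\pi$ and $2\delta_r$ of $r$. So $G_\lambda$ is polyhedral with parameter $\rho$, with some minimizer $\alpha_\lambda$.

The function $\Gamma=G_1-G_0$ is Lipschitz with constant $L=2B+\|\xi\|$. Adding the polyhedral inequalities of $G_\lambda$ and $G_{\lambda'}$ gives
\begin{align*}
2\rho\|\alpha_\lambda-\alpha_{\lambda'}\|
&\le(\lambda-\lambda')\big(\Gamma(\alpha_{\lambda'})-\Gamma(\alpha_\lambda)\big)\\
&\le|\lambda-\lambda'|\,L\,\|\alpha_\lambda-\alpha_{\lambda'}\|.
\end{align*}
Thus $\alpha_\lambda=\alpha_{\lambda'}$ whenever $|\lambda-\lambda'|<2\rho/L$, and so $\alpha_1=\alpha_0=\ha$. The polyhedral inequality of $G_1$ is \eqref{eq:exact}.
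\end{IEEEproof}

\section*{Appendix B -- Proof of Lemma~\ref{lem:cosh}}
\begin{IEEEproof}
The function $\phi(w)=\cosh(K\|w\|)$ is smooth. Its Hessian has eigenvalues $K^2\phi(w)$ and $K\sinh(K\|w\|)/\|w\|\le K^2\phi(w)$. Since $KB\le1/2$, we have $\phi\le e^{KB}W\le2W$ on the segment from $Z$ to $Z+X$. By \eqref{eq:step} and Taylor's theorem,
\[
W(t+1)\le W+K\sinh(K\|Z\|)\frac{Z\cdot X}{\|Z\|}+K^2B^2W,
\]
where the middle term is zero if $Z=0$. Take $\E_t$ and use \eqref{eq:drift}, $\sinh\ge\cosh-1$ and $K^2B^2=K\rho/2$. This gives
\[
\E_tW(t+1)\le W-K\rho(W-1)+K\rho W/2,
\]
which is \eqref{eq:rec}.
\end{IEEEproof}

\section*{Appendix C -- Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
Let $Z(t)=p(t)-\ha=y(t)-\zeta\one$ and $X(t)=I(t)-O(t)$. Write $f$ and $\hat x$ for $f(z(t),a(t))$ and $x_{\hat r}(z(t),a(t))$. Both $X$ and $\hat x$ have norm at most $B$. The bias $\xi=\E_t\{v(t)-\hat r(z(t),b(t))\}$ satisfies
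\begin{equation}\label{eq:bias}
\|\xi\|_\infty\le\delta_r,\qquad \E_t\hat x=\E_tX+(\xi,0,0).
\end{equation}

(\textbf{Queueing}) The action $a(t)$ attains the maximum in \eqref{eq:dual} at $p$ and is a candidate at $\ha$. Therefore
\begin{equation}\label{eq:greedy}
\tilde g(p)=\E_t\{Vf-p\cdot\hat x\},\quad \tilde g(\ha)\ge\E_t\{Vf-\ha\cdot\hat x\}.
\end{equation}
Subtracting, and using \eqref{eq:bias} and Lemma~\ref{lem:exact}, we get
\[
-Z\cdot\E_tX\ge\tilde g(p)-\tilde g(\ha)+\xi\cdot Z^d\ge\rho\|Z\|,
\]
which is \eqref{eq:drift}. By \eqref{eq:dyn}, $y_j(t+1)=\max(y_j+X_j,I_j)$. Since $I_j\le\zeta$, taking this maximum cannot increase the distance to $\zeta$, so \eqref{eq:step} holds too. Iterating \eqref{eq:rec} from $\|Z(0)\|=\sqrt J\zeta$ yields $\E W(t)\le2+e^{Km(t)}$. Hence
\begin{equation}\label{eq:mgf}
\E e^{K\|Z(t)\|}\le2\,\E W(t)\le6e^{Km(t)},
\end{equation}
and Markov's inequality proves (a).

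(\textbf{Dropping}) Call slot $t$ \emph{low} if some $y_j(t)<B$. Every dropping slot is low. Once $m(t)=0$, part (a) bounds the probability of a low slot by $6e^{-K(\zeta-B)}\le q$. This proves (b).

(\textbf{Utility}) The vector $y(t+1)-y(t)-X(t)=(O(t)-y(t))^+$ is nonnegative, has norm at most $B$, and vanishes outside low slots. Since $\E y(t)$ is bounded, averaging gives
\begin{equation}\label{eq:flow}
\overline X\preceq0,\qquad\|\overline X\|\le Bq.
\end{equation}
Next, use the equality in \eqref{eq:greedy}, followed by $\tilde g(p)\ge\tilde g(\ha)$, \eqref{eq:close}, \eqref{eq:weak} and \eqref{eq:bias}:
\begin{align*}
V\E_tf&=\tilde g(p)+Z\cdot\E_t\hat x+\ha\cdot\E_t\hat x\\
&\ge V\fs-2\sqrt N\delta_r\|\ha\|-B\|Z\|+\ha\cdot\E_tX.
\end{align*}
Once $m(t)=0$, \eqref{eq:mgf} and Jensen's inequality give $\E\|Z\|\le2/K$. Averaging over time, with \eqref{eq:size} and \eqref{eq:flow}, we obtain
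\[
\overline f\ge\fs-\frac{2B}{KV}-\frac F\rho\big(2\sqrt N\delta_r+Bq\big).
\]

It remains to pass to real rewards and costs. These agree with $v(t)$ and $c(z(t),b(t))$ outside dropping slots, and $\overline v\succeq\overline\gamma$ by \eqref{eq:flow}. So $\overline\kappa_n\ge\overline\gamma_n-r_{\max}q$, and the real average cost exceeds the nominal one by at most $c_{\max}q$. As each $U_n$ is concave, increasing and $\beta$-Lipschitz, $f^{\DRAM}_{\mathrm{av}}\ge\overline f-Fq$. Since $\rho\le B$, this proves (c).
\end{IEEEproof}

\section*{Appendix D -- Proof of Theorem~\ref{thm:time}}
\begin{IEEEproof}
Let $\tau$ be the first time at which $W\le4$, so that $\|Z(\tau)\|\le3/K$. For $t<\tau$, \eqref{eq:rec} gives $\E_tW(t+1)\le(1-K\rho/4)W(t)$. By Jensen's inequality,
\[
\E_t\log W(t+1)\le\log W(t)-K\rho/4.
\]
Sum over $t<\min(\tau,T)$ and let $T\to\infty$. Since $0\le\log W\le K\|Z\|$, we get $\E\tau\le4\|Z(0)\|/\rho$.

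By $\tilde g(\ha)\le\tilde g(\alpha^*)$, \eqref{eq:close} and \eqref{eq:size},
\[
\rho\|\ha-\alpha^*\|\le g(\ha)-g(\alpha^*)\le2\sqrt N\delta_rVF/\rho.
\]
Hence $T_D\le\tau$.
\end{IEEEproof}

\section*{Appendix E -- Proof of Theorem~\ref{thm:lram}}
\begin{IEEEproof}
(\textbf{Queueing}) A queue whose price exceeds $V\beta$ receives no inflow. So all prices stay at most $P$, all queues are $O(V)$, and $d_n\le V\beta+r_{\max}$.

The rule chooses $b$ to maximize $-Vc(z,b)+p\cdot(\hat r,\mu,b\one)$. If $b$ violates \eqref{eq:under} at some queue, that queue contributes less than $-(\theta-B)\ell=-\sqrt JBP$ to the inner product. The other queues contribute at most $\sqrt JBP$. So $b=0$ is strictly better, and \eqref{eq:under} always holds.

(\textbf{Utility}) This is the usual drift argument \cite{neely,huang}. The equality in \eqref{eq:greedy}, with \eqref{eq:weak}, \eqref{eq:close} and \eqref{eq:bias}, gives
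\[
V\E_tf\ge V\fs-2N(V\beta+r_{\max})\delta_r+p\cdot\E_tX.
\]
Only the deficit queues are truncated in \eqref{eq:dyn}, and squaring each coordinate gives $\|p(t+1)\|^2\le\|p(t)\|^2+2p\cdot X+2B^2$. Thus $\overline{p\cdot X}\ge-B^2$. Since $d$ is bounded, $\overline\kappa\succeq\overline\gamma$. Concavity gives $f^{\LRAM}_{\mathrm{av}}\ge\overline f$, and the bound follows.

(\textbf{Convergence}) Define $\ha$ with $\hat\pi=\pi$ and put $Z=p-\ha$. Inequality \eqref{eq:drift} follows as in Appendix C. So does \eqref{eq:step}, because $\ha_n^d\ge r_{\max}\ge\gamma_n$ for large $V$ by \eqref{eq:pos}. Appendix D now gives $\E T_D\le4\|Z(0)\|/\rho=O(V)$.
\end{IEEEproof}

\end{document}
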